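\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Res}{\operatorname*{Res}}
\newcommand{\pf}{\noindent\emph{Proof }}
\newcommand{\rem}{\medskip\noindent\emph{Remark. }}

\begin{document}
\begin{frontmatter}
\title{Posterior Covariance Estimation from Corrected MAP Equations:\\ An Explicit Solution of Strongly Convex Matrix Models with an Arbitrary Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a non-conjugate prior, the Bayes estimators of a $p\times p$ covariance matrix and the marginal likelihood are integrals of dimension $p(p+1)/2$. When $p$ is comparable to the sample size, the posterior mode is a poor substitute for them. We evaluate such integrals for symmetric matrices with density proportional to $\exp(-\frac N2\tr(V(M)-YM))$. Here $Y$ is arbitrary, and $V$ is smooth with $0<\kappa\le V''\le K$ and bounded higher derivatives. A corrected version of the equations for the mode always has exactly one solution. This solution gives the log normalization constant to within $\frac p2\log(K/\kappa)$. For $p=O(N)$ it also gives the mean of $M$, and of every smooth function of $M$ with bounded derivatives, with an operator norm error of the optimal order $1/N$, uniformly in $Y$. The results extend to the power inverse Wishart prior with any real power $q>1$, with error bounds that depend on the norm of the scaled sample covariance matrix. For integer $q$ the resulting estimators are obtained by adjusting $q$ coefficients in the polynomial that defines the maximum a posteriori (MAP) estimator.
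\end{abstract}
\end{frontmatter}

\section{Introduction}

When a covariance matrix is estimated from few observations, as in statistical shape analysis, much of the estimate comes from the prior. The inverse Wishart prior is tractable, but it can only transform the sample eigenvalues linearly. More flexible priors are usually handled by simulation \cite{YB,BSS}. Nielsen and Sporring \cite{NS} avoided simulation by introducing the power inverse Wishart prior, whose posterior mode is found from one polynomial equation for each eigenvalue. In high dimension, however, the mode is not close to the posterior mean. Nor does it provide the integrals needed for choosing hyperparameters, which they computed by importance sampling. In this paper we show that these integrals can be obtained from equations of nearly the same form as those for the mode.

For data drawn from an orthogonally invariant prior, the posterior mean under that same prior is asymptotically described by nonlinear shrinkage \cite{LP,BBP}. That formula does not involve the prior, and it does not describe the posterior at other data. At arbitrary data the posterior is a \emph{matrix model with external source}. The limit of such a model is characterized by a variational problem for paths of measures \cite{Mat,GZ,Gui}.

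Rigorous explicit descriptions are rare outside the Gaussian and Wishart cases. For Hermitian matrices and sources of high rank, they concern sources with two distinct eigenvalues \cite{BDK,ALT,MFS}, or with equally spaced eigenvalues, where Claeys and Wang \cite{CW} treat strongly convex potentials. For a general source and a polynomial potential, a solution by a rational curve is known in the sense of formal power series \cite{EO,BCEG}. Our equations \eqref{eq:system} describe that curve. What is new, to our knowledge, is that for strongly convex potentials they have a unique solution for every source, and that this solution describes the actual integral with finite sample error bounds. We need no small parameter, and no condition on gaps, outliers or cusps in the spectrum.

We describe the posterior in section \ref{sec:post} and solve the corrected equations in section \ref{sec:eq}. The estimators are constructed in section \ref{sec:reg}, and their errors are bounded in sections \ref{sec:mean} and \ref{sec:asymp}. In section \ref{sec:piw} we return to the power inverse Wishart prior.

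\section{The Posterior Distribution}\label{sec:post}

Let $S$ be the empirical covariance matrix, with divisor $n$, of $n\ge3$ independent $p$-variate normal vectors with covariance matrix $\Sigma$. Give the mean a flat prior. Give $\Sigma$ the power inverse Wishart prior, with density proportional to
\[
|\Sigma|^{-(qm+p+1)/2}\exp\big(-\tfrac12\tr(\Psi^{-1/2}\Sigma\Psi^{-1/2})^{-q}\big),\qquad m\ge p .
\]
We allow any real $q>1$. Put
\begin{equation}\label{eq:scale}
\begin{gathered}
N=n+qm-p-2,\qquad M=N^{-1/q}\Psi^{1/2}\Sigma^{-1}\Psi^{1/2},\\
Y=-nN^{1/q-1}\Psi^{-1/2}S\Psi^{-1/2}.
\end{gathered}
\end{equation}
Then $N\ge1$ and $p\le N/(q-1)$, however small $n$ is compared to $p$. We integrate out the mean and change variables, with Jacobian proportional to $|M|^{-p-1}$. The posterior density of $M$ is
\begin{equation}\label{eq:model}
\frac1Z\exp\Big(-\frac N2\tr\big(V(M)-YM\big)\Big)
\end{equation}
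on the positive definite matrices, where $V(x)=x^q-\log x$.

In these units the MAP estimator of \cite{NS} solves
\begin{equation}\label{eq:map}
qM^q-YM=\big(1+(2p+3)/N\big)I .
\end{equation}
On the other hand, rescaling $M$ in the integral $Z$ gives $E\tr(qM^q-YM)=p(1+(p+1)/N)$. By Jensen's inequality the MAP estimator therefore stays away from $EM$ when $Y$ is bounded and $p/N$ is bounded away from zero.

Until section \ref{sec:piw} we study \eqref{eq:model} on all real symmetric $p\times p$ matrices, for any $N>0$ and any symmetric $Y=\sum_iy_iu_iu_i^\top$. This space has dimension $d=p(p+1)/2$. Gradients, Laplacians and Lebesgue measure refer to the Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|$ is the operator norm.

\begin{definition}
A function $V\in C^\infty(\R)$ is \emph{regular} with bounds $(\kappa,K)$ if $0<\kappa\le V''\le K$ and each higher derivative is bounded. A \emph{test function} is a real function in $C^\infty(\R)$ for which each derivative of positive order is bounded.
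\end{definition}

We write $h[x,u]=(h(x)-h(u))/(x-u)$, with $h[x,x]=h'(x)$, and $h[x,u,v]$ for second divided differences.

Two standard facts will be used. First, a symmetric $C^2$ function $F$ of the eigenvalues is a $C^2$ function of the matrix. Its Hessian is the direct sum of the matrix $(\partial_i\partial_jF)$ and the numbers $(\partial_iF-\partial_jF)/(y_i-y_j)$, $i<j$, extended by continuity \cite{LS}. In particular, the Hessian of $\tr V(M)$ lies between $\kappa$ and $K$. Second, the Brascamp--Lieb inequality \cite{BL} and the Cram\'er--Rao inequality give, for regular $V$,
\begin{equation}\label{eq:BL}
\operatorname{Var}g(M)\le\frac2{N\kappa}E\|\nabla g\|_F^2,\qquad \frac1K\le\frac N2\operatorname{Cov}(M)\le\frac1\kappa .
\end{equation}

\section{The Corrected MAP Equations}\label{sec:eq}

The eigenvalues of the mode of \eqref{eq:model} solve $V'(\xi_j)=y_j$. We will replace $V'$ by a smoothed version, where the smoothing depends on the solution.

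For $\xi\in\R^p$ and $r\in(0,\infty)^p$ put
\[
z(\eta)=\eta+\sum_j\frac{r_j}{\eta-\xi_j},\qquad D=\Big\{\eta\in\C:\sum_j\frac{r_j}{|\eta-\xi_j|^2}>1\Big\},
\]
where the poles are included in $D$. We have $\im z<0$ on $D\cap\C_+$. By Biane \cite{Bia}, $D=\{u+iv:|v|<v_0(u)\}$ for a continuous function $v_0\ge0$, and $z$ maps $\{u+iv:v\ge v_0(u)\}$ homeomorphically onto the closed upper half plane, conformally in the interior.

Let $\omega$ be the inverse map, extended to the open lower half plane by reflection. It is algebraic, and hence H\"older continuous on bounded subsets of $\R$. The set
\[
J=\{x\in\R:\im\omega(x)>0\}
\]
is a finite union of bounded intervals, and $\omega(J)$ is the upper boundary of $D$.

\begin{definition}
For real valued $h\in C^\infty(\R)$ and $\eta\in\R$ let
\begin{equation}\label{eq:sharp}
h^\sharp(\eta)=h(\eta)+\int h'(x)\Big(\frac1\pi\arg(\omega(x)-\eta)-1_{x<\eta}\Big)dx ,
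\end{equation}
with arguments in $[0,\pi]$. Put $Q=(V')^\sharp$. The \emph{corrected MAP equations} with weights $\nu_j>0$ are the equations
\begin{equation}\label{eq:system}
Q(\xi_j)=y_j,\qquad r_jQ'(\xi_j)=\nu_j,\qquad j=1,\dots,p,
\end{equation}
for the unknowns $(\xi,r)$. Unless other weights are specified, $\nu_j=1/N$.
\end{definition}

The integrand in \eqref{eq:sharp} has compact support. For $\eta\in D\cap\R$ it vanishes outside the convex hull of $J$, and this hull contains $\eta$. So \eqref{eq:system} involves $V$ only on the hull of $J$. The following properties are proved in the appendix.

\begin{lemma}\label{lem:sharp}
\begin{enumerate}
\item[(a)] For a polynomial $h$, $h^\sharp$ is the polynomial part of the rational function $h\circ z$.
\item[(b)] The function $h^\sharp$ extends to $\overline D\cup\R$. It is analytic in $D$ and Lipschitz on $\overline D$, and its derivative is continuous on $\overline D$. It is smooth in $(\eta,\xi,r)$, both for real $\eta$ and for $\eta\in D$. All these derivatives, and the Lipschitz norm, depend continuously on $h\in C^\infty(\R)$.
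\item[(c)] If $h$ is a test function, each derivative of $h^\sharp$ of positive order is bounded on $\R$. The bound depends only on the order, on bounds for finitely many derivatives of $h$, and on a bound for $\sum_jr_j$.
\item[(d)] On $\R$ we have $\inf h'\le(h^\sharp)'\le\sup h'$. If $h'>0$, then $\im h^\sharp>0$ on $\overline D\cap\C_+$.
\end{enumerate}
\end{lemma}

Polynomials are dense in $C^\infty(\R)$. By (b), the identities below that are linear in $V$ therefore need only be checked for polynomials.

\begin{lemma}\label{lem:var}
Let $\xi$, with distinct entries, and $r$ depend smoothly on a parameter, and let $V$ depend affinely on it. Define $y$ and $\nu$ by \eqref{eq:system}, and let a dot denote the derivative with respect to the parameter at fixed argument. Then, on $D\cup\R$,
\begin{equation}\label{eq:var}
Q'\dot z-z'\dot Q=\sum_j\Big(\frac{\dot\nu_j}{\eta-\xi_j}+\frac{r_j\dot y_j}{(\eta-\xi_j)^2}\Big)-\big((\dot V)^\sharp\big)' .
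\end{equation}
\end{lemma}

\pf For polynomials $V,\dot V$ both sides are rational. The principal part of the left side at $\xi_j$ is
\[
\frac{r_j(\dot\xi_jQ'+\dot Q)(\xi_j)}{(\eta-\xi_j)^2}+\frac{(\dot r_jQ'+r_j\dot\xi_jQ''+r_j\dot Q')(\xi_j)}{\eta-\xi_j},
\]
which agrees with the right side. At infinity, $Q=V'\circ z+O(1/\eta)$. The terms containing $V''$ cancel, so the left side is $-(\dot V\circ z)'+O(1/\eta)$. The polynomial parts thus agree too.\qed

\begin{theorem}\label{thm:exist}
Let $V$ be regular. For every $y\in\R^p$ and $\nu\in(0,\infty)^p$, the equations \eqref{eq:system} have exactly one solution $(\xi,r)\in\R^p\times(0,\infty)^p$. It is continuous in $(y,\nu)$, and smooth where the $y_j$ are distinct. This remains true jointly in $V$, if $V$ varies in a finite dimensional affine family with common bounds $(\kappa,K)$.
\end{theorem}

\pf Since $\kappa\le Q'\le K$ on $\R$, the equations define a smooth map $(\xi,r)\mapsto(y,\nu)$ of the convex set $\{\xi_1<\dots<\xi_p\}\times(0,\infty)^p$ into itself. We show that it is a diffeomorphism.

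The main point is that $Q'$ and $z'$ have no common zero $\eta_0\in D\cap\C_+$. We prove this by counting zeros, as is done for limit shapes in \cite{KO}. Suppose that $\eta_0$ exists. Since $\im z(\eta_0)<0<\im Q(\eta_0)$, there is $\lambda>0$ such that $H=Q+\lambda z$ is real at $\eta_0$. Moreover $H'(\eta_0)=0$. Let $D_0$ be the component of $D$ containing $\eta_0$, and let $k$ be the number of poles in $D_0$. Choose a real $c$ close to $H(\eta_0)$ and different from the values of $H$ at the two real points of $\partial D_0$.

Counted with multiplicity, $H-c$ has at least two zeros near $\eta_0$ and two near $\bar\eta_0$. It also has a real zero between any two consecutive poles in $D_0$, because the residues are positive. Thus it has at least $k+3$ zeros and exactly $k$ poles in $D_0$. But $z$ is real on $\partial D_0$, so $\im H=\im Q$ is positive on the upper arc and negative on the lower arc. The winding number of $H-c$ along $\partial D_0$ is then at most one, which contradicts the argument principle.

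Now let $V$ be fixed and suppose that $\dot y=\dot\nu=0$. By \eqref{eq:var}, $Q'\dot z=z'\dot Q$. The function $z'$ has $2p$ zeros. At a non-real zero,
\[
1=\sum_j\frac{r_j}{(\eta-\xi_j)^2}<\sum_j\frac{r_j}{|\eta-\xi_j|^2},
\]
so all zeros lie in $D\cup\R$, and $Q'$ vanishes at none of them. Hence $\dot z$ vanishes at each of them to at least the same order. As $\dot z\prod_j(\eta-\xi_j)^2$ is a polynomial of degree at most $2p-1$, we get $\dot z=0$, that is, $\dot\xi=\dot r=0$. So the map is a local diffeomorphism.

It is also proper. Indeed,
\[
\frac{\nu_j}K\le r_j\le\frac{\nu_j}\kappa,\qquad\frac{|y_i-y_j|}K\le|\xi_i-\xi_j|\le\frac{|y_i-y_j|}\kappa .
\]
For bounded $(y,\nu)$ this bounds the diameter of $J$. By \eqref{eq:sharp} it then bounds $V'(\xi_j)-y_j$, and hence $\xi_j$. A proper local diffeomorphism between convex open sets is a covering of a simply connected set by a connected one, and so a diffeomorphism.

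If some $y_j$ coincide, the corresponding $\xi_j$ must coincide, and the corresponding $r_j$ must be proportional to the $\nu_j$. Adding their weights reduces this case to the previous one. Continuity follows from uniqueness and the bounds above, and smoothness from the implicit function theorem.\qed

\section{Regularization of the Eigenvalues}\label{sec:reg}

Let $V$ be regular and let $(\xi,r)$ solve \eqref{eq:system}. Put $f=Q^{-1}$ on $\R$ and $\Lambda(y,y')=\log f[y,y']$. The regularizing function that will replace $(V')^{-1}$ is
\begin{equation}\label{eq:delta}
\delta(y)=z(f(y))-\sum_j\frac{\nu_j}{y-y_j}=f(y)-\sum_j\nu_j\,\partial_2\Lambda(y,y_j).
\end{equation}
The two expressions agree because $r_j=\nu_jf'(y_j)$, and the second shows that $\delta$ is smooth. At the eigenvalues of $Y$,
\begin{equation}\label{eq:deltai}
\delta(y_i)=\xi_i+\sum_jr_j\frac{Q[\xi_i,\xi_j,\xi_j]}{Q[\xi_i,\xi_j]} .
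\end{equation}

We also need spectral distributions. For a signed measure $\sigma$ with compactly supported H\"older density, let $G_\sigma(x)=\int(x-u)^{-1}\sigma(du)$. This function is continuous on the closed upper half plane, and on $\R$ we use its values from above. For smooth $h$ and real $x$,
\begin{equation}\label{eq:dd}
\int h[x,u]\,\sigma(du)=h(x)G_\sigma(x)-G_{h\sigma}(x).
\end{equation}

For a polynomial $h$, the function $h-h^\sharp\circ\omega$ is analytic off $\overline J$ and vanishes at infinity. Hence, for every smooth $h$, it equals $G_\sigma$ on $\R$, where $\sigma=\pi^{-1}\im h^\sharp(\omega(x))\,dx$. In particular, with
\begin{equation}\label{eq:rho}
w(x)=Q(\omega(x)),\qquad\rho(dx)=\pi^{-1}\im w(x)\,dx,
\end{equation}
we have $w=V'-G_\rho$ on $\R$. The density of $\rho$ is positive on $J$ and zero elsewhere. For polynomials $h$ and $V$, integrate $h'G_\rho$ over a large circle, substitute $x=z(\eta)$, and integrate by parts. This gives
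\begin{equation}\label{eq:mom}
\int h'\,d\rho=\sum\Res\,(h\circ z)\,Q',
\end{equation}
summed over the poles of $z$, and the formula extends to all smooth $V$. Taking $h(x)=x$ shows that $\rho$ has mass $\sum_j\nu_j$.

Finally, let $(a_-,a_+)$ contain $\overline J$, and define
\begin{equation}\label{eq:Gi}
G_i(x)=\frac1{x-a_-}\exp\Big(\frac1\pi\int_{a_-}^{a_+}\frac{\arg(w(u)-y_i)}{x-u}\,du\Big).
\end{equation}
This is the Markov--Krein construction \cite{Ker}. It will describe the spectrum of $M$ as seen from the eigenvector $u_i$.

\begin{lemma}\label{lem:rhoi}
We have $G_i=G_{\rho_i}$ for a probability measure $\rho_i$ on $J$ with H\"older density. On $\R$,
\begin{equation}\label{eq:WH}
(w(x)-y_i)G_i(x)=P_i(x):=\int V'[x,u]\,\rho_i(du).
\end{equation}
The mean of $\rho_i$ is $\delta(y_i)$, and $1/K\le\delta'(y_i)\le1/\kappa$.
\end{lemma}

\pf The function $w-y_i$ has no real zero. Indeed, $\im w>0$ on $J$, and off $J$ the point $\omega(x)$ is real and different from $\xi_i$. So $\arg(w-y_i)$ is H\"older continuous. It equals $\pi$ to the left of $J$ and $0$ to the right.

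It follows that $G_i$ is H\"older continuous and has no zeros in the closed upper half plane. Its argument is the harmonic extension of $-\arg(w-y_i)$, and $xG_i(x)\to1$ at infinity. This proves the first claim, and shows that $(w-y_i)G_i$ is real on $\R$. By \eqref{eq:dd}, the difference of the two sides of \eqref{eq:WH} is $G_{V'\rho_i}-(G_\rho+y_i)G_i$. This is analytic in $\C_+$, continuous and real on $\R$, and zero at infinity. It vanishes by reflection and Liouville's theorem.

For real $y$ near $y_i$, the only zero of $Q-y$ in $\overline D$ is $f(y)$. The residue theorem and an integration by parts give
\[
\delta(y)=\frac1{2\pi i}\oint_{\partial D}\frac{zQ'}{Q-y}\,d\eta=-\frac1\pi\int x\,d\arg(w(x)-y)=a_-+\frac1\pi\int_{a_-}^{a_+}\arg(w-y)\,dx .
\]
At $y=y_i$ this is the mean of $\rho_i$, as one sees by expanding \eqref{eq:Gi} at infinity. Differentiating and using \eqref{eq:WH},
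\[
\delta'(y_i)=\frac1\pi\int\frac{\im w}{|w-y_i|^2}\,dx=\int\frac{d\rho_i}{P_i}.
\]
Since $\kappa\le P_i\le K$, the last claim follows.\qed

\section{Marginal Likelihood and Posterior Mean}\label{sec:mean}

A subscript $t\in(0,1]$ will refer to the solution with weights $\nu_j=t/N$. With $V^*(y)=\sup_x(xy-V(x))$, put
\begin{equation}\label{eq:F}
F(Y)=\sum_iV^*(y_i)+\frac1N\int_0^1(1-t)\sum_{i,j}\log f_t[y_i,y_j]\,dt .
\end{equation}
If $f_t$ were replaced by its limit $(V')^{-1}$ as $t\to0$, this would essentially be the Laplace approximation. For $Y=0$ the formula is that of Bessis, Itzykson and Zuber \cite{BIZ}. We first compute the derivatives of $F$.

\begin{lemma}\label{lem:F}
The function $F$ is $C^2$, with
\begin{equation}\label{eq:Fy}
\partial_iF=\delta(y_i),\qquad\partial_i\partial_jF=\delta'(y_i)1_{i=j}+N^{-1}\partial_1\partial_2\Lambda(y_i,y_j).
\end{equation}
Along a family $V+\varepsilon h$ of regular functions,
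\begin{equation}\label{eq:Feps}
\partial_\varepsilon F=-N\int h\,d\rho,\qquad\partial_\varepsilon\delta=-(h^\sharp\circ f)'.
\end{equation}
Moreover,
\begin{equation}\label{eq:second}
N\int x^2\,d\rho=\sum_i\delta(y_i)^2+\frac1N\sum_{i,j}\delta[y_i,y_j].
\end{equation}
\end{lemma}

\pf All the expressions are continuous in $y$, so we may assume that the $y_j$ are distinct. We allow general weights for the moment. The derivative of $z(f(y))$ with respect to a parameter is $f'(y)(Q'\dot z-z'\dot Q)(f(y))$. Hence \eqref{eq:var} gives $\dot\delta=\Gamma'$, where
\[
\Gamma(y)=\sum_j\big(\dot\nu_j\Lambda(y,y_j)+\nu_j\dot y_j\,\partial_2\Lambda(y,y_j)\big)-(\dot V)^\sharp(f(y)).
\]

We next construct a primitive $\ell$ of $\delta$ with $\dot\ell=\Gamma$. Let $U(x)=\int\log(x-u)\rho(du)$. For large $y$ put $x=z(f(y))$ and
\[
\ell(y)=xy-V(x)+U(x)-\sum_j\nu_j\log(y-y_j).
\]
Since $V'(x)-U'(x)=w(x)=y$, we have $\ell'=\delta$. We use this equation to extend $\ell$ to $\R$. Differentiating $U'=V'-Q\circ\omega$ gives $\dot U'=\dot V'+\omega'\cdot(Q'\dot z-z'\dot Q)\circ\omega$. By \eqref{eq:var},
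\[
\dot U=\dot V-(\dot V)^\sharp\circ\omega+\sum_j\Big(\dot\nu_j\log(\omega-\xi_j)-\frac{r_j\dot y_j}{\omega-\xi_j}\Big).
\]
There is no constant of integration, because $U=\sum_j\nu_j\log x+o(1)$ and the right side is $\sum_j\dot\nu_j\log x+o(1)$, locally uniformly in the parameter. Substitution gives $\dot\ell=\Gamma$ for large $y$. As $\dot\delta=\Gamma'$, this holds for all $y$.

In particular, $\partial_t\ell_t(y)=N^{-1}\sum_j\Lambda_t(y,y_j)$. As $t\to0$, $r$ tends to zero, $\xi$ stays bounded and $\omega(x)\to x$. Thus $Q_t\to V'$, and by lemma \ref{lem:sharp}(c), $\delta_t\to(V')^{-1}$ locally uniformly. Also $\ell_t(y)\to V^*(y)$ for large $y$, and hence for all $y$. It follows that
\[
F=\int_0^1\sum_i\ell_t(y_i)\,dt .
\]
Using $\dot\ell=\Gamma$ and the symmetry of $\Lambda_t$, we get
\[
\partial_kF=\int_0^1\Big(\delta_t(y_k)+\frac tN\sum_i\partial_2\Lambda_t(y_i,y_k)\Big)dt=\int_0^1\partial_t\big(t\delta_t(y_k)\big)\,dt=\delta(y_k).
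\]
The second formulas in \eqref{eq:Fy} and \eqref{eq:Feps} follow from $\dot\delta=\Gamma'$.

In the same way, $\partial_\varepsilon F=-\int_0^1\sum_ih^\sharp(\xi_i)\,dt$, with $h^\sharp$ and $\xi_i$ taken at $t$. The formula for $\dot U'$, applied to the parameter $t$, gives
\[
G_\rho(x)=\frac1N\int_0^1\sum_i\frac{\omega_t'(x)}{\omega_t(x)-\xi_{i,t}}\,dt
\]
for large real $x$, and so for all non-real $x$. By \eqref{eq:HS} in the appendix and the Cauchy--Pompeiu formula, $N\int h\,d\rho=\int_0^1\sum_ih^\sharp(\xi_i)\,dt$. This proves \eqref{eq:Feps}.

For \eqref{eq:second}, take $h(x)=x^3/3$ in \eqref{eq:mom} and substitute $y=Q(\eta)$. With $g(y)=\sum_j\nu_j/(y-y_j)$, we must add the residues of $(\delta+g)^3/3$ at the $y_j$. The terms $\delta^2g$ and $\delta g^2$ give the two sums. The residues of $g^3$ add up to zero.\qed

\begin{theorem}\label{thm:mean}
Let $V$ be regular with bounds $(\kappa,K)$. For all $p$, $N$ and $Y$,
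\[
\log Z=\frac N2F(Y)+\frac d2\log\frac{4\pi}N-\frac p4\log\kappa+R,\qquad-\frac p2\log\frac K\kappa\le R\le\frac p4\log\frac K\kappa,
\]
and
\[
\|EM-\delta(Y)\|_F^2\le\frac{3p}{N\kappa}\log\frac K\kappa .
\]
\end{theorem}

For comparison, $E\|M-EM\|_F^2\ge p^2/(NK)$ by \eqref{eq:BL}. For given $K/\kappa$, using $\delta(Y)$ instead of $EM$ thus increases the posterior quadratic risk by a fraction $O(1/p)$.

\medskip
\pf We add a growing quadratic term to $V$, as in stochastic localization \cite{Eld}, and show that $F$ nearly solves the differential equation for $\log Z$. Related equations are used for convex matrix models in \cite{Jek}.

Replace $V$ by $V_s=V+sx^2/2$, $s\ge0$, in all definitions. Put $\Phi=(2/N)\log Z$ and
\[
e(Y,s)=\Phi-F-\frac dN\log\frac{4\pi}N+\frac p{2N}\log(\kappa+s).
\]
Then $R=Ne(Y,0)/2$ and $\nabla e=EM-\delta(Y)$. The function $\tr(V_s(M)-YM)$ has minimum $-\sum_iV_s^*(y_i)$, and its Hessian lies between $\kappa+s$ and $K+s$. So do the numbers $1/f_t[y_i,y_j]$. Comparison with two Gaussian integrals shows that $e(Y,s)\to0$ as $s\to\infty$, uniformly in $Y$.

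Since $\partial_s\Phi=-\frac12E\|M\|_F^2$, we have
\[
\partial_s\Phi+\tfrac12\|\nabla\Phi\|_F^2+N^{-1}\Delta\Phi=0 .
\]
For $F$ we use lemma \ref{lem:F} and $\Delta F=\sum_i\partial_i^2F+\sum_{i<j}\delta[y_i,y_j]$. The sums over $i<j$ cancel, leaving
\[
\partial_sF+\tfrac12\|\nabla F\|_F^2+N^{-1}\Delta F=\frac1{2N}\sum_i\delta'(y_i)+\frac1{N^2}\sum_i\partial_1\partial_2\Lambda(y_i,y_i).
\]
With $b=(\nabla\Phi+\nabla F)/2$, subtraction gives $(\partial_s+b\cdot\nabla+N^{-1}\Delta)e=-A_1-A_2$, where
\[
A_1=\frac1{2N}\sum_i\Big(\delta'(y_i)-\frac1{\kappa+s}\Big),\qquad A_2=\frac1{N^2}\sum_i\partial_1\partial_2\Lambda(y_i,y_i).
\]

Let $C$ denote constants depending only on $V$ and an upper bound for $p/N$. We have $\sum_jr_j\le p/(N\kappa)$ and $Q(\eta)=(V')^\sharp(\eta)+s\eta$. By lemma \ref{lem:sharp}, $Q'$ is of order $1+s$, and its derivatives are bounded uniformly in $s$ and $Y$. Differentiating the inverse function gives, for each fixed $k\ge1$ and each partial derivative $\partial^k$ of order $k$,
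\begin{equation}\label{eq:decay}
|f^{(k+1)}|\le C(1+s)^{-k-2},\qquad|\partial^k\Lambda|\le C(1+s)^{-k-1}.
\end{equation}
In particular $b$ is Lipschitz in $Y$, and
\begin{equation}\label{eq:A2}
|A_2|\le CpN^{-2}(1+s)^{-3}.
\end{equation}
Let $Y_s$ solve $dY_s=b(Y_s,s)\,ds+\sqrt{2/N}\,dW_s$ with $Y_0=Y$, where $W$ is a standard Brownian motion in the symmetric matrices. It\^o's formula gives
\begin{equation}\label{eq:FK}
e(Y,0)=E\int_0^\infty(A_1+A_2)(Y_s,s)\,ds .
\end{equation}
By lemma \ref{lem:rhoi}, $\delta'(y_i)$ lies between $1/(K+s)$ and $1/(\kappa+s)$. The difference of these bounds has integral $\log(K/\kappa)$, so $|e(Y,0)|\le C$.

To obtain the stated constants we replicate the problem, replacing $(p,N,Y)$ by $(kp,kN,Y\otimes I_k)$. This changes neither $f_t$ nor $p/N$, and it multiplies $F$ by $k$. The bound just proved gives
\begin{equation}\label{eq:rep}
F(Y)=\lim_{k\to\infty}k^{-1}\big(\Phi^{(k)}(Y\otimes I_k)-c_k\big),
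\end{equation}
where $c_k$ depends only on $k,p,N,\kappa$. By \eqref{eq:BL}, the Hessian of $F$ therefore lies between $1/K$ and $1/\kappa$. The same applies to $V_s$, with bounds $1/(K+s)$ and $1/(\kappa+s)$. By \eqref{eq:Fy},
\[
A_1+A_2=\frac1N\sum_i\Big(\partial_i^2F-\frac1{\kappa+s}\Big)-A_1 .
\]
Now \eqref{eq:FK} gives $-\frac pN\log\frac K\kappa\le e(Y,0)\le\frac p{2N}\log\frac K\kappa$, which is the first claim.

The Hessian of $e=e(\cdot,0)$ is at most $1/\kappa$. Hence
\[
\frac\kappa2\|\nabla e(Y)\|_F^2\le e(Y)-e\big(Y-\kappa\nabla e(Y)\big)\le\frac{3p}{2N}\log\frac K\kappa ,
\]
which is the second claim.\qed

\section{Asymptotic Results}\label{sec:asymp}

The covariance matrix is a nonlinear function of $M$, so we need more than $EM$. The next theorem treats general functions and controls every eigenvalue of their means. Put
\[
\psi_*(Y)=\sum_i\Big(\int\psi\,d\rho_i\Big)u_iu_i^\top .
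\]
For $\psi(x)=x$ this is $\delta(Y)$.

\begin{theorem}\label{thm:op}
Let $V$ be regular, let $\psi$ be a test function and let $\gamma>0$. There is a constant $C=C(V,\psi,\gamma)$ such that, for all $N\ge1$, all $p\le\gamma N$ and all $Y$,
\begin{equation}\label{eq:lin}
\Big|E\tr\psi(M)-N\int\psi\,d\rho\Big|\le\frac{Cp}N
\end{equation}
and
\begin{equation}\label{eq:op}
\|E\psi(M)-\psi_*(Y)\|\le\frac CN .
\end{equation}
The constant depends on $\psi$ only through bounds for finitely many derivatives of positive order.
\end{theorem}

\pf Choose $\varepsilon_0\in(0,1]$ with $\varepsilon_0|\psi''|\le\kappa/2$. We apply the previous proof to $V+\varepsilon\psi$, $|\varepsilon|\le\varepsilon_0$, using the common bounds $(\kappa/2,K+\kappa/2)$. Write $e_\varepsilon$ for $e(Y,0)$.

The drift $b$ has Lipschitz constant $1/(\kappa/2+s)$ in $Y$. By \eqref{eq:BL} and \eqref{eq:Feps}, $\|\partial_\varepsilon b\|_F\le C\sqrt p/(1+s)$. If we drive all the processes by the same Brownian motion, Gronwall's inequality gives
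\[
\|Y_s^\varepsilon-Y_s^0\|_F\le C\sqrt p\,|\varepsilon|(1+s).
\]
The ordered eigenvalues satisfy the same bound in Euclidean norm, by the Hoffman--Wielandt inequality. From $\dot\delta=\Gamma'$ and \eqref{eq:decay},
\begin{align*}
|\partial_{y_k}A_1|&=\frac1{2N}\Big|\delta''(y_k)+\frac1N\sum_i\partial_1^2\partial_2\Lambda(y_i,y_k)\Big|\le\frac C{N(1+s)^3},\\
|\partial_\varepsilon A_1|&=\frac1{2N}\Big|\sum_i(\psi^\sharp\circ f)''(y_i)\Big|\le\frac{Cp}{N(1+s)^2}.
\end{align*}
Together with \eqref{eq:A2} and \eqref{eq:FK}, this gives
\[
|e_\varepsilon-e_0|\le Cp\big(|\varepsilon|/N+N^{-2}\big).
\]
By \eqref{eq:BL}, $0\le\partial_\varepsilon^2\Phi\le Cp$, and by \eqref{eq:rep}, $F$ is convex in $\varepsilon$. So $e_\varepsilon\le e_0+\varepsilon e'+Cp\varepsilon^2$, where
\[
e'=\partial_\varepsilon e_\varepsilon|_{\varepsilon=0}=N\int\psi\,d\rho-E\tr\psi(M).
\]
Taking $\varepsilon=\pm\varepsilon_0/N$ proves \eqref{eq:lin}.

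For \eqref{eq:op} we use Stein's method. The matrix $E\psi(M)$ commutes with every orthogonal matrix that commutes with $Y$, so it is diagonal in the basis $(u_i)$. Fix $i$ and put
\[
\varphi(x)=\frac1{P_i(x)}\int\psi[x,u]\,\rho_i(du).
\]
As $P_i\ge\kappa$, the function $\varphi$ and each of its derivatives are bounded, uniformly in $i$, $p$, $N$ and $Y$. We claim that
\begin{equation}\label{eq:stein}
(V'(x)-y_i)\varphi(x)-\int\varphi[x,u]\,\rho(du)=\psi(x)-\int\psi\,d\rho_i .
\end{equation}
By \eqref{eq:dd} and \eqref{eq:WH}, the left side equals
\[
(w-y_i)\varphi+G_{\varphi\rho}=\psi+\big(G_{\varphi\rho}-G_{\psi\rho_i}/G_i\big).
\]
The term in parentheses is thus real on $\R$. It is analytic in $\C_+$, continuous up to $\R$, and tends to $-\int\psi\,d\rho_i$ at infinity. So it is constant, which proves \eqref{eq:stein}.

Let $x_k$ be the eigenvalues of $M$, and let $\pi_k$ be the squared coordinates of $u_i$ in a corresponding eigenbasis. Consider the vector field $\frac12(\varphi(M)u_iu_i^\top+u_iu_i^\top\varphi(M))$. In the eigenbasis, the derivative of $\varphi(M)$ multiplies the entry $(k,l)$ by $\varphi[x_k,x_l]$. The divergence of the field is therefore
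\[
\frac12\sum_k\pi_k\Big(\varphi'(x_k)+\sum_l\varphi[x_k,x_l]\Big).
\]
Integration by parts in \eqref{eq:model} shows that its expectation equals $\frac N2E\sum_k\pi_k(V'(x_k)-y_i)\varphi(x_k)$. Combining this with \eqref{eq:stein},
\begin{equation}\label{eq:err}
u_i^\top E\psi(M)u_i-\int\psi\,d\rho_i=\frac1NE\sum_k\pi_k\big(\varphi'(x_k)+H(x_k)\big),
\end{equation}
where $H(x)=\sum_l\varphi[x,x_l]-N\int\varphi[x,u]\,\rho(du)$.

For fixed $x$, \eqref{eq:lin} and \eqref{eq:BL} give $E(H(x)^2+H'(x)^2)\le C$. Put $\theta(x)=1+(x-u_i^\top EMu_i)^2$. The one dimensional Sobolev inequality gives
\[
E\sup_x\frac{H(x)^2}{\theta(x)}\le C\int\frac{E(H^2+H'^2)}\theta\,dx\le C .
\]
Also, by \eqref{eq:BL},
\[
E\sum_k\pi_k\theta(x_k)=1+E|(M-EM)u_i|^2\le1+\frac{2p}{N\kappa}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:err} is at most $C/N$ in absolute value.\qed

\rem The order $1/N$ in \eqref{eq:op} cannot be improved. Take $V(x)=x^2/2$, $Y=0$, $p=N$, and $\psi(x)=x^2$ on $[-3,3]$. Then $\rho_i$ is the standard semicircle law and $\psi_*(Y)=I$. On the other hand, $E\psi(M)=(1+1/N)I$ up to an exponentially small term.

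\rem For Hermitian matrices with density proportional to $e^{-N\tr(V(M)-YM)}$ the proof is simpler. Put $\Phi=N^{-1}\log Z$. The Laplacian of a spectral function has twice the off-diagonal sum, and it enters the equation with coefficient $1/(2N)$. The term $A_1$ then disappears and $A_2$ is halved. For regular $V$, $N\ge1$ and $p\le\gamma N$ we obtain
\[
\log Z=NF(Y)+\frac{p^2}2\log\frac{2\pi}N+O(p/N),
\]
and \eqref{eq:lin} follows as above. So \eqref{eq:rho} also gives the eigenvalue distribution of the Hermitian model with an arbitrary source.

\section{Application to the Power Inverse Wishart Prior}\label{sec:piw}

The function $x^q-\log x$ is not regular, but it can be modified where the posterior has almost no mass.

\begin{theorem}\label{thm:piw}
Consider \eqref{eq:model} on the positive definite matrices, with $V(x)=x^q-\log x$ and $q>1$ real. Let $N\ge1$ and $p\le\gamma N$, let $Y$ be negative semi-definite, and let $L\ge1+\|Y\|$. For each $t\in(0,1]$, the equations \eqref{eq:system} with weights $t/N$ have exactly one solution with $\overline J\subset(0,\infty)$. With $C=C(q,\gamma)$,
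\begin{gather*}
\Big|\log Z-\frac N2F(Y)-\frac d2\log\frac{4\pi}N\Big|\le Cp\log(2L),\\
\|EM-\delta(Y)\|_F^2\le\frac{Cp\log(2L)}N .
\end{gather*}
If $\psi\in C^\infty(0,\infty)$ and $\psi(x)/(x+1/x)$ is bounded, then
\[
\|E\psi(M)-\psi_*(Y)\|\le C(q,\gamma,\psi,L)/N .
\]
\end{theorem}

\pf Let $T_0=[\alpha/L,\beta]$, where $\alpha\le1/(2q)$ and $\beta\ge2$ will depend only on $q$ and $\gamma$. Extend $V$ from $T_0$ to a regular function $\widetilde V$ with $\kappa=\beta^{-2}/2$ and $K\le CL^2$. Let $W$ be either $V$, taken to be infinite on $(-\infty,0]$, or $\widetilde V$.

Given all the other unordered eigenvalues of $M$, the remaining one has density proportional to
\[
|\Pi(x)|\exp\big(-\tfrac N2(W(x)+g(x))\big).
\]
Here $\Pi$ is a polynomial of degree $p-1$, and $g$ comes from integrating over the eigenvectors. Its derivative is an average of numbers $-u^\top Yu$ with $|u|=1$, so $0\le g'\le L$. For any interval $T$, the polynomial inequalities of Chebyshev and Nikolskii give
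\[
|\Pi(x)|\le C^p\Big(1+\frac{\operatorname{dist}(x,T)}{|T|}\Big)^p\frac1{|T|}\int_T|\Pi| .
\]

Take first $T=[1/L,2/L]$ and $x=u/L$ with $u<\alpha$. On $T$ we have $W\le2^q+\log L$, while convexity gives
\[
W(x)\ge\log(L/\alpha)+(\alpha-u)/(2\alpha).
\]
So the conditional density of $u$ is at most
\[
\exp\Big(-\frac N2\Big(\log\frac1\alpha+\frac{\alpha-u}{2\alpha}-C(1+|u|)\Big)\Big).
\]
For $W=V$ it is also at most $(Cu)^{N/2}$ on $(0,\alpha)$. Next take $T=[1,2]$ and $x>\beta$. By convexity $W(x)\ge c_\beta x$, where $c_\beta\to\infty$ with $\beta$, because $q>1$. The conditional density of $x$ is thus at most $\exp(-\frac N2(c_\beta-C)x)$.

In these bounds $C$ does not depend on $\alpha$ or $\beta$. Choosing $\alpha$ small and $\beta$ large, we obtain
\begin{equation}\label{eq:tail}
E\sum_{x_k\notin T_0}(1+|x_k|)\le e^{-N}
\end{equation}
for both choices of $W$. For $W=V$ we also obtain $E\sum_{x_k\notin T_0}x_k^{-1}\le Le^{-N}$.

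The two models agree conditionally on the spectrum lying in $T_0$. Hence their values of $\log Z$ differ by $O(e^{-N})$, and their means differ by $O(\sqrt p\,e^{-N})$ in Frobenius norm. If $\psi$ is extended from $T_0$ to a test function in the second model, their values of $E\psi(M)$ differ by at most $C(q,\gamma,\psi,L)e^{-N}$. The three bounds now follow from theorems \ref{thm:mean} and \ref{thm:op}, with $F$, $\delta$ and $\rho_i$ computed from $\widetilde V$.

It remains to see that these do not depend on the extension. Apply \eqref{eq:lin} and \eqref{eq:tail} to $(kp,kN/t,Y\otimes I_k)$ and let $k\to\infty$. This shows that $\rho_t$, the measure \eqref{eq:rho} with weights $t/N$, has no mass outside $T_0$. Its density is positive on $J$, so $J\subset T_0$, and the solution for $\widetilde V$ is a solution for $V$. Also $\widetilde V^*(y_i)=V^*(y_i)$, since $V'(\alpha/L)\le y_i\le V'(\beta)$.

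Finally, any two solutions with $\overline J\subset(0,\infty)$ solve the equations for a common regular extension of $V$. They coincide by theorem \ref{thm:exist}.\qed

\medskip
For integer powers the solution is algebraic.

\begin{theorem}\label{thm:poly}
In theorem \ref{thm:piw}, let $q\ge2$ be an integer. For positive numbers $\lambda_j,r_j$ put
\[
\zeta(\lambda)=\lambda\Big(1+\sum_j\frac{r_j}{\lambda_j(\lambda-\lambda_j)}\Big),
\]
and let $B(\lambda)=q\lambda^{q-1}+\cdots$ be the polynomial part of $q\zeta(\lambda)^{q-1}$. The equations
\begin{gather}
\lambda_jB(\lambda_j)-y_j\lambda_j-c=0,\label{eq:poly}\\
\frac1{Nr_j}=B'(\lambda_j)+\frac c{\lambda_j^2},\qquad\frac1c=1-\sum_j\frac{r_j}{\lambda_j^2}\notag
\end{gather}
have exactly one solution with all $\lambda_j$, $r_j$ and $c$ positive. The solution of \eqref{eq:system} is given by
\[
\xi_j=\lambda_j+\eta_*,\qquad Q(\lambda+\eta_*)=B(\lambda)-c/\lambda,\qquad\eta_*=\sum_jr_j/\lambda_j .
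\]
If $\lambda_{i,1},\dots,\lambda_{i,q-1}$ are the other roots of $\lambda B(\lambda)-y_i\lambda-c$, then
\begin{equation}\label{eq:sigma}
\sigma_i:=\int x^{-1}\rho_i(dx)=q\prod_{k=1}^{q-1}\big(-\zeta(\lambda_{i,k})\big).
\end{equation}
\end{theorem}

\pf Suppose that $\overline J\subset(0,\infty)$. Put $\eta_*=\omega(0)$, $c=\omega'(0)>0$ and $\lambda_j=\xi_j-\eta_*>0$. The relations $z(\eta_*)=0$ and $z'(\eta_*)=1/c$ give the stated values of $\eta_*$ and $c$, and they give $z(\lambda+\eta_*)=\zeta(\lambda)$. Conversely, positive $\lambda_j,r_j$ with $\sum_jr_j/\lambda_j^2<1$ define a zero $\eta_*$ of $z$ to the left of $\overline D$, so that $\overline J\subset(0,\infty)$.

For $h(x)=1/x$, the contour integral \eqref{eq:contour} is minus the residue at $x=0$, so $h^\sharp(\eta)=c/(\eta-\eta_*)$. With lemma \ref{lem:sharp}(a) this gives the formula for $Q$. The displayed equations are therefore equivalent to \eqref{eq:system}, and theorem \ref{thm:piw} gives existence and uniqueness.

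By its definition in \eqref{eq:WH}, $xP_i(x)$ agrees on $J$ with a polynomial of degree $q-1$ with leading coefficient $q$ and constant term $\sigma_i$. By analytic continuation, this polynomial equals $x(Q(\omega(x))-y_i)G_i(x)$ outside the closed convex hull of $J$.

The expansion of $\zeta$ at infinity has positive coefficients, and hence so does $B$. Thus $\lambda_i$ is the only non-negative root of \eqref{eq:poly}, and it is simple. Each point $\lambda_{i,k}+\eta_*$ is either real and to the left of $\eta_*$, or non-real and outside $\overline D$, by lemma \ref{lem:sharp}(d). So it lies in the image of the conformal map $\omega$. It follows that $xP_i(x)=q\prod_k(x-\zeta(\lambda_{i,k}))$, and we put $x=0$.\qed

\medskip
Equation \eqref{eq:poly} is the MAP equation \eqref{eq:map} with $q$ adjusted coefficients, namely $c$ and the lower coefficients of $B$. They determine all the $\lambda_j$ and $r_j$, so there are only $q$ unknowns, whatever the dimension. For $q=2$ the equations are
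\[
2\lambda_j^2+(a-y_j)\lambda_j=c,\qquad a=\frac2N\sum_j\frac{\lambda_j}{2\lambda_j^2+c},\qquad\frac1c=1-\frac1N\sum_j\frac1{2\lambda_j^2+c},
\]
and \eqref{eq:deltai} and \eqref{eq:sigma} become
\[
\delta(y_i)=\lambda_i+\frac1N\sum_j\frac{2\lambda_i\lambda_j^2}{(2\lambda_j^2+c)(2\lambda_i\lambda_j+c)},\qquad\sigma_i=2\delta(y_i)-y_i .
\]

We return to the original scale \eqref{eq:scale}, where $\gamma=1/(q-1)$. The Bayes estimator under quadratic loss is $E[\Sigma\mid S]$. Put
\[
\hat\Sigma=N^{-1/q}\,\Psi^{1/2}\Big(\sum_i\sigma_iu_iu_i^\top\Big)\Psi^{1/2}.
\]
Since $\sigma_i\ge1/\beta$, theorem \ref{thm:piw} gives
\[
(1-C/N)\hat\Sigma\le E[\Sigma\mid S]\le(1+C/N)\hat\Sigma
\]
in the positive semi-definite order, with $C$ depending only on $q$ and $L$. This holds for every positive definite $\Psi$ and every data set with $1+\|Y\|\le L$, including those with singular $S$. The Bayes estimator under Stein's loss, $(E[\Sigma^{-1}\mid S])^{-1}$, is approximated in the same way with $1/\delta(y_i)$ in place of $\sigma_i$.

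The marginal likelihood is an explicit factor times a ratio of two integrals $Z$. The denominator has $Y=0$ and $N=qm-p-1$. Theorem \ref{thm:piw}, with $\gamma=2/(q-1)$, covers both as soon as $qm\ge p+2$.

\section{Conclusion}

For a regular potential and an arbitrary source, the corrected MAP equations have a unique solution. It describes the normalization constant, the mean and the eigenvalue distribution of \eqref{eq:model}, as well as the spectral distribution seen from each eigenvector of the source. For the power inverse Wishart prior with integer power $q$, accurate approximations of the Bayes estimators require one eigendecomposition and a system of $q$ scalar equations. We have not analysed a particular numerical method for that system.

Convexity is used to make $Q$ increasing, to give it positive imaginary part, and to obtain concentration. Our results therefore do not cover powers $q<1$, or priors whose log density is not of trace form. For the power inverse Wishart prior, the first two bounds of theorem \ref{thm:piw} depend only logarithmically on the size of the data. We have not determined the best dependence in the operator norm bound.

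\appendix
\section{Proof of lemma \ref{lem:sharp}}

Outside $D$ we have $\sum_jr_j|\eta-\xi_j|^{-2}\le1$. The Cauchy--Schwarz inequality thus gives $|\omega(x)-x|\le r_*:=(\sum_jr_j)^{1/2}$ and $|x-x'|\le2|\omega(x)-\omega(x')|$. For non-real $x$ and $\eta\in\overline D\cup\R$, the segment from $\omega(x)$ to $\eta$ meets $\omega(\R)$ or its reflection. Hence
\begin{equation}\label{eq:dist}
|\omega(x)-\eta|\ge\max\big(|\im x|/2,\ |x-\eta|-r_*\big).
\end{equation}

For compactly supported $h$, let $\tilde h$ be an almost analytic extension \cite{Dav}. It is compactly supported in $|\im x|\le1$, and for any prescribed $k$ it can be chosen with $|\bar\partial\tilde h|\le C|\im x|^k$, where $C$ depends on bounds for finitely many derivatives of $h$. We take
\begin{equation}\label{eq:HS}
h^\sharp(\eta)=-\frac1\pi\int_\C\bar\partial\tilde h(x)\frac{\omega'(x)}{\omega(x)-\eta}\,d^2x
\end{equation}
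as the definition, and check below that it agrees with \eqref{eq:sharp}. The kernel is analytic in $x$ outside a compact real interval, locally uniformly in $(\eta,\xi,r)$. By Green's theorem the integral depends only on $h$ near that interval, so the definition extends to all smooth $h$.

We have $\dot\omega=-\omega'\cdot\dot z\circ\omega$. By \eqref{eq:dist} and Cauchy's estimates, all derivatives of the kernel in $(\eta,\xi,r)$, and its difference quotients in $\eta$, are locally bounded by powers of $1/|\im x|$. This proves (b).

If $h$ is analytic near the interval, Green's theorem turns \eqref{eq:HS} into
\begin{equation}\label{eq:contour}
h^\sharp(\eta)=\frac1{2\pi i}\oint\frac{h(x)\,\omega'(x)}{\omega(x)-\eta}\,dx .
\end{equation}
For a polynomial, the substitution $x=z(\eta')$ on a large contour gives (a). Next integrate by parts in \eqref{eq:contour} and collapse the contour onto the real axis. For real $\eta$, using $\log((\omega(x)-\eta)/(x-\eta))$, this gives \eqref{eq:sharp}. For $\eta\in D\cap\C_+$, using $\log((\omega(x)-\eta)/(\omega(x)-\bar\eta))$, it gives
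\begin{equation}\label{eq:green}
\im h^\sharp(\eta)=\frac1{2\pi}\int_Jh'(x)\log\Big|\frac{\omega(x)-\bar\eta}{\omega(x)-\eta}\Big|\,dx .
\end{equation}
Both formulas extend from polynomials to all smooth $h$. A formula of the type \eqref{eq:green} appears in \cite{CW} for the equally spaced source.

The logarithm in \eqref{eq:green} is positive. This proves the second part of (d), with Fatou's lemma at the boundary. By \eqref{eq:sharp}, for real $\eta<\eta'$,
\[
h^\sharp(\eta')-h^\sharp(\eta)=\frac1\pi\int h'(x)\big(\arg(\omega(x)-\eta')-\arg(\omega(x)-\eta)\big)dx .
\]
The weight is non-negative, and the case $h(x)=x$ shows that its total mass is $\eta'-\eta$. This proves the first part of (d), and (c) for the first derivative.

For $k\ge1$, an integration by parts in \eqref{eq:HS} gives
\[
(h^\sharp)^{(k+1)}(\eta)=-\frac{k!}\pi\int_\C\frac{\bar\partial\tilde g(x)}{(\omega(x)-\eta)^{k+1}}\,d^2x ,
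\]
where $g$ is $h'$ cut off outside a large interval. The bounds for the derivatives of $g$ can be taken independent of that interval. By \eqref{eq:dist} the integral is bounded as claimed in (c).\qed

\end{document}
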